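# On the Value of Public Scores in Private Peer-Review Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

When a conference publishes the scores of every paper, those scores can be used to post-process a noisy histogram of reviewer means. Ding, Shah and Wang proposed doing so by convex projection, and showed that the tightest such projection is NP-hard. We ask how much the public scores can help at all. For every table of scores, we determine the smallest mean squared error that can be guaranteed over all hidden assignments, up to absolute constant factors and an additive term independent of the size of the conference. We give a polynomial-time algorithm that attains this error and never harms accuracy. The largest possible gain over a baseline that uses only the range and sum of the scores turns out to be a factor of order $\log n$, where $n$ is the number of reviewers. On an ordinary rating scale our algorithm realizes this gain, while no convex projection, including the NP-hard one, gains more than a constant factor.

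## 1 Introduction

Research on peer review needs data, and any release of data must conceal who reviewed which paper. Ding, Shah and Wang [1] study the release of the sorted vector of the reviewers' mean scores, perturbed by noise. They observe that in open review each paper's scores are already public. The true vector therefore lies in a known finite set $\Theta$, and this knowledge can be used at no cost in privacy.

They show that projecting the noisy vector onto $\Theta$ can increase the error. Projecting onto the convex hull of $\Theta$ is safe, but NP-hard. They therefore project onto a larger convex set, which in simulations outperforms a simple baseline.

This leaves the size of the opportunity unknown:

> *Given the published scores, what is the smallest error that post-processing can guarantee, and would projection onto the convex hull achieve it?*

We answer both parts. We first show that $\Theta$ lies within a distance independent of $n$ of a set that is convex when its elements are viewed as measures. This set defines a quantization cost $K(X)$ of the score table $X$. Our main result is that $K(X)$ is the order of the optimal error for **every** $X$, with no assumption on how the scores were generated. We attain this error with an algorithm that meets the four desiderata of [1]. Its running time is polynomial in all parameters, whereas that of the algorithm in [1] is exponential in the reviewer load.

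The answer to the second part is no. The baseline always has error at most $K(X)\log(en)$. On a fixed rating scale whose grades are all used frequently, the optimal total error stays bounded as the conference grows, while every convex projection has error $\Omega(\log n)$.

## 2 Related Work

**Peer review and privacy:** Our model and desiderata come from [1], which proves that its algorithm does not increase the error but gives no rate. Other work protects reviewers during assignment [2] or calibration [3]. Post-processing a noisy sorted histogram by isotonic regression goes back to Hay et al. [4].

**Monotone estimation:** Isotonic regression has total error $O(n^{1/3})$ on bounded signals [5], and $O(q\log(en/q))$ on signals with $q$ distinct values [6, 7, 8]. When the $q$ values are unknown, the minimax rate has order $q\log\log(16n/q)$ [9]. It is classical that a single change point can be located to within $O_P(1)$ [10]; our Proposition 4.3 is a non-asymptotic version with many levels. Minimax rates over bounded convex sets are characterized in [11]. None of these results determines the rate over the non-convex, data-dependent set $\Theta$.

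Limitations of convex estimators in other problems appear in [12, 13]. Our bound for nonexpansive maps uses a change of measure in the spirit of Brown and Low [14].

**Sums with given marginals:** After normalization, our relaxation of $\Theta$ is an *aggregation set*, an object studied in risk management [15, 16]. Our rounding combines the unit slots of Shmoys and Tardos [17], the counting argument behind the Shapley–Folkman lemma [18], and repeated coarsening as in Karmarkar and Karp [19]. Our linear program uses an arc-flow formulation familiar from bin packing [20].

## 3 Background and problem setting

### 3.1 Peer review

There are $n$ reviewers and $m$ papers. Each reviewer handles $\ell$ papers, where $2\le \ell\le m$, and each paper receives $k$ reviews, so $n\ell=mk$. Each review has a weight, such as a rating or a miscalibration, which we rescale to lie in $[0,1]$. The public table $X=(x_{ij})\in[0,1]^{m\times k}$ lists the weights of each paper.

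An *assignment* partitions the $n\ell$ reviews into $n$ tuples of size $\ell$, none containing two reviews of one paper. Sorting the tuple means gives a nondecreasing vector in $[0,1]^n$. Let $\Theta=\Theta(X)$ be the set of these vectors, and let $\theta^*\in\Theta$ be the true one.

### 3.2 Privacy

The privacy mechanism produces $r=\theta^*+\eta$. The coordinates of $\eta$ are i.i.d. Laplace or i.i.d. Gaussian, with mean zero and known variance $\sigma^2>0$. A *post-processor* is a function $f$ of $r$ that may depend on $X$.

### 3.3 Utility (Accuracy)

The assignment is hidden, so we measure the error that can be guaranteed for all assignments:

$$R(f)=\max_{\theta\in\Theta}\mathbb E\|f(\theta+\eta)-\theta\|^2,\qquad R^*(X)=\inf_f R(f).$$

The *baseline* of [1] is the Euclidean projection $\Pi_{\mathcal B}$ onto

$$\mathcal B=\Big\{t:\ 0\le t_1\le\dots\le t_n\le 1,\ \ \sum_i t_i=\tfrac1\ell\sum_{i,j}x_{ij}\Big\}.$$

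### 3.4 Goal

We want to determine $R^*(X)$ and attain it subject to the desiderata of [1]:

- **D1.** The output is never farther from $\theta^*$ than $r$ is.
- **D2.** The privacy guarantee of $r$ is preserved.
- **D3.** The running time is polynomial in $n$ and $m$.
- **D4.** The output is exact when all weights are equal, when only one paper has nonzero weights, and in the otherwise excluded case $\ell=1$. In these cases $\Theta$ is a single point.

Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 4 Theoretical Results

All proofs are in the appendix.

### 4.1 Approach

All measures below are nonnegative and finitely supported. We identify a sorted vector $\theta$ with the measure $\sum_i\delta_{\theta_i}$. For two measures of equal mass, $W(\alpha,\beta)^2$ is the least total squared displacement needed to transport $\alpha$ to $\beta$. On sorted vectors, $W$ is the Euclidean distance.

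Let $\nu=\sum_{i,j}\delta_{x_{ij}}$. The *pooled marginal* of a measure on $[0,1]^\ell$ is the sum of its $\ell$ coordinate marginals. Its *profile* is its image under $z\mapsto(z_1+\dots+z_\ell)/\ell$.

**Definition 4.1.** A *fractional assignment* is a measure on $[0,1]^\ell$ with pooled marginal $\nu$. We write $\mathcal M(X)$ for the set of profiles of fractional assignments.

These profiles have mass $n$, and $\Theta\subseteq\mathcal M(X)$. The definition drops integrality and forgets which paper received which weight. Little is lost.

**Theorem 4.2.** *For every $\mu\in\mathcal M(X)$ there is a $\theta\in\Theta$ with $W(\mu,\theta)\le 9\sqrt k$.*

The order $\sqrt k$ is sharp. Let $m=\ell$ be even, and give half the papers only zeros and the rest only ones. Then $\Theta=\{(\frac12,\dots,\frac12)\}$, and $\nu/\ell\in\mathcal M(X)$ is at distance $\sqrt k/2$ from it.

Next, for a nonempty finite set of *levels* $S\subset[0,1]$, define

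$$D(\mu,S)=\int \operatorname{dist}(x,S)^2\,d\mu(x),\qquad \operatorname{cost}(\mu,S)=\sigma^2|S|+D(\mu,S).$$

Let $t_S(r)$ be a nondecreasing vector in $S^n$ closest to $r$. If the levels are fixed in advance, each costs only $O(\sigma^2)$.

**Proposition 4.3.** *For every nondecreasing $\theta\in[0,1]^n$,*

$$\mathbb E\|t_S(\theta+\eta)-\theta\|^2\le 3D(\theta,S)+32\sigma^2(|S|-1).$$

This suggests the following measure of the difficulty of a table.

**Definition 4.4.** Let $Q(\mu)=\min_S\operatorname{cost}(\mu,S)$, and

$$K(X)=\max_{\mu\in\mathcal M(X)}Q(\mu).$$

### 4.2 A Lower Bound for Every Table

**Theorem 4.5.** *For every table $X$ and every $\sigma>0$,*

$$R^*(X)\ge cK(X)-C(\sigma^2+k).$$

A single hard-to-quantize vector does not by itself make estimation hard: when $\ell=1$, the set $\Theta$ is one such vector and the error is zero. The content of the theorem is that, for $\ell\ge2$, one such profile forces the existence of many assignments that are hard to tell apart.

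The proof has two cases. If the weights themselves are hard to quantize, we regroup reviews of similar weight. Otherwise, the public data amount to only a few linear constraints, and we perturb the profile within their kernel.

### 4.3 The Limits of Convex Projection

Theorem 4.5 and a known bound for isotonic regression limit what any use of the public scores can achieve.

**Corollary 4.6.** *For every table $X$,*

$$R(\Pi_{\mathcal B})\le K(X)\log(en)\le C\big(R^*(X)+\sigma^2+k\big)\log(en).$$

Choosing a better convex set cannot remove the logarithm. Call $f$ *nonexpansive* if $\|f(r)-f(r')\|\le\|r-r'\|$ for all $r,r'$. This class includes the algorithm of [1], projection onto the convex hull of $\Theta$, and all compositions and averages of convex projections.

**Theorem 4.7.** *Suppose the weights lie in $\{0,\frac1g,\dots,1\}$ and each of these grades occurs at least $T\geq 1$ times. Then $R^*(X)\le32\sigma^2g\ell$, whereas every nonexpansive $f$ satisfies*

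$$R(f)\ge\frac{\sigma^2g\ell}{800}\,\log_2\frac{T}{4\ell^2(1+\sigma^2g^2\ell^2)}-324k.$$

Fix $g,\ell,k,\sigma$ and let $T=\Omega(n)$. Since $K(X)\le\sigma^2(g\ell+1)$, Corollary 4.6 matches this lower bound for large $n$. On these tables, the NP-hard projection therefore improves on the baseline by at most an absolute constant factor.

### 4.4 An Efficient Algorithm

#### 4.4.1 High-level idea behind the algorithm

In the definition of $K(X)$, the levels are chosen after the profile. Proposition 4.3 needs them to be chosen first. Since the cost is linear in the profile, the minimax theorem supplies a *distribution* over level sets that is good for all profiles at once. We average the corresponding fits, and then correct the average so that it satisfies D1.

#### 4.4.2 Full algorithm description

In the cases listed in D4, output the unique point of $\Theta$. Otherwise proceed as follows.

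**I. Choose the levels.** Let $G=\lceil\sqrt n\rceil$. Obtain $X'$ by rounding each weight to the nearest multiple of $1/G$, and let $H=\{0,\frac1{G\ell},\dots,1\}$. Find a distribution $P$ on nonempty subsets of $H$ attaining

$$v=\min_P\ \max_{\mu\in\mathcal M(X')}\ \mathbb E_{S\sim P}\operatorname{cost}(\mu,S).\tag{1}$$

This step does not use $r$.

**II. Fit.** Compute $\bar t=\mathbb E_{S\sim P}\,t_S(r)$.

**III. Correct.** For $0\le j\le n$, let $e_j$ consist of $n-j$ zeros followed by $j$ ones. Project $\bar t$ onto the closed convex set

$$\Gamma(r)=\{t:\ \|t-e_j\|\le\|r-e_j\|\ \text{ for }j=0,\dots,n\},$$

which contains $r$. Output the projection of the result onto $\mathcal B$.

#### 4.4.3 Guarantees of the algorithm

**Theorem 4.8.** *The algorithm satisfies D1–D4, with running time polynomial in $n$ and $m$ even when $k$ and $\ell$ grow. Its error is at most $138K(X)+272$. Together with Theorem 4.5, this gives, for every table,*

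$$\boxed{\,R^*(X)+\sigma^2+k\ \asymp\ K(X)+k\,}$$

*and the error of the algorithm is at most $C(R^*(X)+\sigma^2+k)$.*

The quantity $K(X)$ depends on the table only through $\nu$. So, at this precision, knowing the scores of each paper is worth no more than knowing the pooled list of all scores.

### 4.5 Two Examples

**Proposition 4.9.** *Fix $k,\ell,\sigma$, and let $n\to\infty$.*

*(a) Suppose the weights lie in a fixed finite set $A$, and each element of $A$ occurs with frequency bounded away from zero. Then for large $n$,*

$$K(X)=\sigma^2\,|\{a_1+\dots+a_\ell:\ a_1,\dots,a_\ell\in A\}|.$$

*(b) Suppose the weights are i.i.d. from a fixed beta distribution. With probability tending to one, both $R^*(X)$ and $R(\Pi_{\mathcal B})$ have order $n^{1/3}$, with constants depending on the fixed parameters.*

Part (a) shows that the arithmetic of the scale matters. With $q$ grades, the number of sums is $\ell(q-1)+1$ for equally spaced grades and $\binom{q+\ell-1}{\ell}$ for generic ones. Part (b) covers the i.i.d. simulations in [1], where no method can improve the baseline's guarantee by more than a constant factor.

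## 5 Discussion and Future Work

Our results concern the worst case over assignments and a fixed noise mechanism. They do not rule out larger gains for particular assignments, under a prior on assignments, or with a redesigned mechanism. We have not optimized the constants, and we make no empirical claim about small conferences.

Two questions remain. Is the baseline within a constant factor of the best nonexpansive map on every table, up to an additive $O(\sigma^2\log n+k)$? And what replaces $K(X)$ when public conflicts of interest restrict the assignment?

## References

1. W. Ding, N. B. Shah, W. Wang. On the privacy-utility tradeoff in peer-review data analysis. arXiv:2006.16385, 2020.
2. S. Jecmen et al. Mitigating manipulation in peer review via randomized reviewer assignments. *NeurIPS*, 2020.
3. W. Ding, G. Kamath, W. Wang, N. B. Shah. Calibration with privacy in peer review. arXiv:2201.11308, 2022.
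4. M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010.
5. C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.*, 2002.
6. S. Chatterjee, A. Guntuboyina, B. Sen. On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.*, 2015.
7. P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.
8. J. A. Soloff, A. Guntuboyina, J. Pitman. Distribution-free properties of isotonic regression. arXiv:1812.04249, 2018.
9. C. Gao, F. Han, C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 2020.
10. D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 1970.
11. M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.
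12. S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
13. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
14. L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 1996.
15. C. Bernard, X. Jiang, R. Wang. Risk aggregation with dependence uncertainty. *Insurance Math. Econom.*, 2014.
16. T. Mao, B. Wang, R. Wang. Sums of standard uniform random variables. arXiv:1811.11981, 2018.
17. D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming*, 1993.
18. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
19. N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.
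20. J. M. Valério de Carvalho. Exact solution of bin-packing problems using column generation and branch-and-bound. *Ann. Oper. Res.*, 1999.
21. J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
22. J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.

## A Appendix: Proofs

We use that $W$ is a metric and that monotone transport is optimal on the line, together with two standard facts.

- **(W1)** If $\alpha_j$ and $\beta_j$ have equal mass for each $j$, then $W(\sum_j\alpha_j,\sum_j\beta_j)^2\le\sum_jW(\alpha_j,\beta_j)^2$. Equality holds if $\alpha_j$ and $\beta_j$ are supported in an interval $I_j$, with $\max I_j\le\min I_{j+1}$ for all $j$.
- **(W2)** If $\phi$ is 1-Lipschitz, then $\alpha\mapsto(\int\phi^2d\alpha)^{1/2}$ is 1-Lipschitz for $W$. Hence so are $\sqrt{D(\cdot,S)}$ and $\sqrt{V(\cdot)}$, where $V(\alpha)=\min_a\int(x-a)^2d\alpha$.

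By Cauchy–Schwarz, changing a tuple from $z$ to $z'$ changes its mean by at most $\|z-z'\|/\sqrt\ell$.

**Lemma A.1.** *Let $X'$ be obtained by applying a map $\phi:[0,1]\to[0,1]$ to each weight, and let $\Delta^2=\frac1\ell\sum_{i,j}(x_{ij}-\phi(x_{ij}))^2$. Every element of $\mathcal M(X)$ is within distance $\Delta$ of $\mathcal M(X')$, and conversely.*

*Proof.* Given a fractional assignment for $X$, apply $\phi$ to each coordinate. Given one for $X'$, replace each coordinate $b$ by the weight of a uniformly random review among those with $\phi(x_{ij})=b$. Either way we obtain a measure on pairs $(z,\phi(z))$ in which $z$ has pooled marginal $\nu$. It couples the two profiles at cost at most $\Delta^2$. ∎

### A.1 Proof of Theorem 4.2

Let $\mu$ be the profile of a fractional assignment $\pi$.

**Step 1: Slots.** Order the mass of $\pi$ by tuple mean, and cut it into probability measures $\pi_1,\dots,\pi_n$, splitting atoms as needed. The means under $\pi_i$ lie in an interval, and the lengths of these $n$ intervals sum to at most 1. Therefore any choice of $z_i\in\operatorname{supp}\pi_i$ gives a vector of means within distance 1 of $\mu$.

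**Step 2: One tuple per slot.** We choose the $z_i$ so that the pooled marginal of $\sum_i\delta_{z_i}$ is within $6\sqrt\ell$ of $\nu$.

Let $\mathcal D_j$ be the dyadic partition of $[0,1]$ into $2^j$ intervals. Take $N$ so that $\mathcal D_N$ separates the atoms of $\nu$, and set $\rho_i^{N+1}=\pi_i$. For $j=N,\dots,0$, consider the polytope of families $(\rho_i)_{i\le n}$ of probability measures such that

- $\operatorname{supp}\rho_i\subseteq\operatorname{supp}\rho_i^{j+1}$ for each $i$, and
- the pooled marginal of $\sum_i\rho_i$ gives each interval of $\mathcal D_j$ the same mass as $\nu$.

This polytope contains $(\rho_i^{j+1})$. Let $(\rho_i^j)$ be a vertex, and let $\nu_j$ be its pooled marginal. There are $n+2^j$ equality constraints, so the vertex has at most $n+2^j$ positive entries. Thus all but at most $2^j$ of the $\rho_i^j$ are point masses.

We have $\nu_N=\nu$. For $j<N$, the slots that are point masses at stage $j+1$ contribute identically to $\nu_j$ and $\nu_{j+1}$. The remaining parts of these two measures have mass at most $\ell2^{j+1}$, and have equal masses on each interval of $\mathcal D_j$. Hence

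$$W(\nu_j,\nu_{j+1})^2\le\ell\,2^{j+1}4^{-j}=2\ell\,2^{-j}.$$

At stage 0, at most one slot is not a point mass. Replacing it by any of its atoms moves the pooled marginal by at most $\sqrt\ell$. The total distance is at most $\sqrt\ell\,(1+\sqrt2\sum_{j\ge0}2^{-j/2})<6\sqrt\ell$.

Now match the $n\ell$ coordinates of the $z_i$ to the actual reviews in sorted order. This partitions the reviews into $n$ tuples, and moves the vector of means by at most 6.

**Step 3: Distinct papers.** If $n<2k$, any $\theta\in\Theta$ proves the theorem, since $W(\mu,\theta)^2\le n$. Otherwise, cut the sorted list of reviews into consecutive groups with sizes between $2k\ell$ and $4k\ell$. A *conflict* is a pair of reviews of one paper in one tuple. Among the partitions obtained by permuting reviews within groups, choose one with the fewest conflicts.

Suppose a review $x$ in tuple $Z$ is in a conflict. At most $(k-1)\ell$ reviews lie in tuples containing a review of the paper of $x$. At most $(\ell-1)k$ reviews belong to papers represented in $Z$. So some review in the group of $x$ is of neither kind. Swapping it with $x$ reduces the number of conflicts, a contradiction. The chosen partition is therefore an assignment.

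The ranges of the groups sum to at most 1, so the permutation has total squared displacement at most $4k\ell$. It moves the vector of means by at most $2\sqrt k$. Altogether, $W(\mu,\theta)\le1+6+2\sqrt k\le9\sqrt k$. ∎

### A.2 Proof of Proposition 4.3

We use Kingman's inequality [21]: a random walk started at zero, whose i.i.d. steps have mean $-a<0$ and variance $w$, has expected supremum at most $w/(2a)$.

Write $t=t_S(\theta+\eta)$ and $D=D(\theta,S)$. Let $u\in S^n$ be a nondecreasing nearest-point rounding of $\theta$, so that $\|u-\theta\|^2=D$. Optimality of $t$ gives $\|t-\theta\|^2\le D+2\langle\eta,t-u\rangle$. Also $\|t-\theta\|^2\ge\frac12\|t-u\|^2-D$. Twice the first inequality minus the second gives

$$\|t-\theta\|^2\le3D+4\langle\eta,t-u\rangle-\tfrac12\|t-u\|^2.$$

Let $S=\{s_1<\dots<s_q\}$ and $\gamma_a=s_{a+1}-s_a$. Then $t-u=\sum_{a<q}\gamma_ah_a$, where

$$h_a(i)=\mathbf 1\{t_i>s_a\}-\mathbf 1\{u_i>s_a\}.$$

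At each coordinate, the nonzero values $h_a(i)$ have the same sign. So $\|t-u\|^2\ge\sum_a\gamma_a^2\|h_a\|^2$, and

$$\|t-\theta\|^2\le3D+\sum_{a<q}\Big(4\gamma_a\langle\eta,h_a\rangle-\tfrac12\gamma_a^2\|h_a\|^2\Big).$$

The vector $u$ crosses above $s_a$ at a deterministic position, possibly an end of the vector. By monotonicity, $h_a$ is either the indicator of an interval extending left from that position, or minus the indicator of an interval extending right. The $a$th summand is thus at most the sum of the suprema of two random walks, whose steps have mean $-\gamma_a^2/2$ and variance $16\gamma_a^2\sigma^2$. Its expectation is at most $32\sigma^2$. ∎

### A.3 Proof of Theorem 4.5

Set $\tau=\sigma^2/200$.

**Lemma A.2.** *Let $J\ge6$, and let $L\subseteq\mathbb R^J$ be a subspace of dimension $d\ge J/2$. Suppose that measures $\mu_y$ of mass $n$, indexed by $y\in L\cap[-1,1]^J$, each lie within $\sqrt{\tau J}/400$ of $\Theta$ and satisfy*

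$$\frac{\tau}{64}\|y-y'\|^2\le W(\mu_y,\mu_{y'})^2\le16\tau J.\tag{2}$$

*Then $R^*(X)\ge\tau J/320000$.*

*Proof.* Vaaler's theorem [22] states that $L\cap[-1,1]^J$ has $d$-dimensional volume at least $2^d$. A $d$-dimensional ball of radius $\sqrt d/6$ has volume at most $(\sqrt{2\pi e}/6)^d\le(2/e)^d$. Hence a maximal $\sqrt d/6$-separated subset of this section has at least $e^d$ points.

By (2), the corresponding measures are $\sqrt{\tau J}/100$-separated. Replace each by a nearest element of $\Theta$. The resulting vectors have pairwise distances between $\sqrt{\tau J}/200$ and $5\sqrt{\tau J}$.

For both noise laws, the Kullback–Leibler divergence between $\theta+\eta$ and $\theta'+\eta$ is at most $\|\theta-\theta'\|^2/\sigma^2$. (For a Laplace coordinate shifted by $w$, it is $z+e^{-z}-1\le z^2/2$, where $z=\sqrt2|w|/\sigma$.) All pairwise divergences are therefore at most $25\tau J/\sigma^2\le d/4$.

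By Fano's inequality, any test among these vectors errs with average probability at least $1-(d/4+\log2)/d\ge\frac12$. So for one of the vectors, any given post-processor is off by at least $\sqrt{\tau J}/400$ with probability at least $\frac12$. ∎

**Slicing.** Let $\pi$ be a fractional assignment with profile $\mu$. Order its mass by tuple mean. Splitting atoms as needed, cut off consecutive slices $\pi_1,\dots,\pi_J$ whose profiles $\beta_j$ have $V(\beta_j)=\tau$, until the remainder has $V<\tau$. This is possible because $V$ is continuous in the cut point, and it terminates because $\sum_jV(\beta_j)\le V(\mu)$. Using the means of the slices and of the remainder as levels gives $Q(\mu)\le(\sigma^2+\tau)(J+1)$. Therefore

$$J\ge\frac{Q(\mu)}{2\sigma^2}-1.\tag{3}$$

We will modify each slice while preserving its mass and keeping its means in their original interval. By (W1), squared distances between the resulting profiles add over the slices.

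Write $K=K(X)$ and $\delta=10^{-10}$. We may assume $K\ge C_0(\sigma^2+k)$ for a sufficiently large absolute constant $C_0$, since otherwise the theorem is trivial. The *diagonal* fractional assignment puts mass $1/\ell$ on $(x_{ij},\dots,x_{ij})$ for each review. Its profile is $\nu/\ell$.

**Case 1: $Q(\nu/\ell)\ge\delta K$.** Slice the diagonal assignment. By (3), $J\ge\delta K/(4\sigma^2)$, so $\tau J\ge\delta K/800$.

Let $\pi_j^\times$ have the same mass and coordinate marginals as $\pi_j$, but independent coordinates. Its profile has the same mean as $\beta_j$, lies in the same interval, and has $V=\tau/\ell$. For $y\in[-1,1]^J$, replace each $\pi_j$ by

$$\tfrac{1+y_j}{2}\,\pi_j+\tfrac{1-y_j}{2}\,\pi_j^\times .$$

This gives a profile $\mu_y\in\mathcal M(X)$, whose $j$th slice has

$$V=\tau\Big(\frac{1+y_j}{2}+\frac{1-y_j}{2\ell}\Big)\le\tau.$$

Since $\ell\ge2$, the derivative of $\sqrt V$ in $y_j$ is at least $\sqrt\tau/8$. By (W2), this proves the lower bound in (2). Every version of slice $j$ is within $\sqrt\tau$ of the same point mass, which proves the upper bound.

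For large $C_0$ we have $J\ge6$ and $9\sqrt k\le\sqrt{\tau J}/400$. Theorem 4.2 and Lemma A.2, with $L=\mathbb R^J$, give $R^*(X)\ge cK$.

**Case 2: $Q(\nu/\ell)<\delta K$.** Let $S_0$ attain $Q(\nu/\ell)$, and obtain $X'$ by rounding each weight to the nearest point of $S_0$. In the notation of Lemma A.1,

$$|S_0|<\delta K/\sigma^2,\qquad\Delta^2=D(\nu/\ell,S_0)<\delta K.$$

Choose $\mu'\in\mathcal M(X')$ within $\Delta$ of a profile attaining $K$. By (W2), $K\le2Q(\mu')+2\Delta^2$, so $Q(\mu')\ge K/3$. Slice a fractional assignment for $X'$ with profile $\mu'$. By (3), $J\ge K/(8\sigma^2)\geq 6$, so $\tau J\ge K/1600$.

Split $\pi_j=\pi_j^-+\pi_j^+$ into lower and upper halves of equal mass, at a median $a_j$ of $\beta_j$. For $y\in[-1,1]^J$, replace each $\pi_j$ by

$$(1-y_j)\pi_j^-+(1+y_j)\pi_j^+,$$

and call the resulting profile $\mu_y$. All coordinates lie in $S_0$, so preserving the pooled marginal imposes at most $|S_0|\le J/2$ homogeneous linear equations on $y$. Let $L$ be their solution space. For $y\in L\cap[-1,1]^J$ we have $\mu_y\in\mathcal M(X')$. By Lemma A.1 and Theorem 4.2, the distance from $\mu_y$ to $\Theta$ is at most

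$$\sqrt{\delta K}+9\sqrt k\le\sqrt K/16000\le\sqrt{\tau J}/400.$$

It remains to check (2). Let $A_\pm=\int(x-a_j)_\pm^2\,d\beta_j$. A median is within one standard deviation of the mean, so $\tau\le A_-+A_+\le2\tau$. By symmetry, suppose $A_+\ge\tau/2$. By (W2) with $\phi(x)=(x-a_j)_+$, two versions of slice $j$ are at distance at least

$$\Big|\sqrt{1+y_j}-\sqrt{1+y_j'}\Big|\sqrt{A_+}\ \ge\ \frac{\sqrt\tau}{4}\,|y_j-y_j'|.$$

Every version is also within $\sqrt{2(A_-+A_+)}\le2\sqrt\tau$ of the point mass at $a_j$. Thus (2) holds, and Lemma A.2 gives $R^*(X)\ge cK$. ∎

### A.4 Proof of Corollary 4.6

Let $\operatorname{iso}(r)$ be the projection of $r$ onto the nondecreasing vectors. With a Lagrange multiplier for the sum constraint, $\Pi_{\mathcal B}(r)$ is obtained by adding a constant to $\operatorname{iso}(r)$ and clipping to $[0,1]$, the constant being chosen to give the required sum. So $\Pi_{\mathcal B}(r)=\Pi_{\mathcal B}(\operatorname{iso}(r))$. Since $\Theta\subseteq\mathcal B$, the baseline is at least as accurate as $\operatorname{iso}(r)$.

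For i.i.d. centered noise of variance $\sigma^2$ and every nondecreasing $u$ with $q$ distinct values, [7] and [8, Section 3] give

$$\mathbb E\|\operatorname{iso}(\theta+\eta)-\theta\|^2\le\|u-\theta\|^2+\sigma^2q\log(en/q).$$

Take $u$ to be the rounding of $\theta$ to a set attaining $Q(\theta)\le K(X)$. This proves the first inequality. The second is Theorem 4.5. ∎

### A.5 Proof of Theorem 4.7

Let $h=1/(g\ell)$. All tuple means are multiples of $h$, so the upper bound follows from Proposition 4.3 with $S=\{0,h,\dots,1\}$.

For the lower bound, write $\epsilon_w(\eta)=f(w+\eta)-w$ for $w\in\mathbb R^n$.

**Step 1: A two-point inequality.** Suppose $w'-w=\lambda u$, where $\|u\|=1$ and $\lambda\ge\sigma$. We claim that

$$\mathbb E\langle u,\epsilon_w(\eta)\rangle^2+\mathbb E\langle u,\epsilon_{w'}(\eta)\rangle^2\ge\sigma^2/11.\tag{4}$$

The inputs $w'+\eta-\sigma u$ and $w+\eta$ are at distance $\lambda-\sigma$. Nonexpansiveness therefore gives

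$$\langle u,\epsilon_w(\eta)\rangle-\langle u,\epsilon_{w'}(\eta-\sigma u)\rangle\ge\sigma.$$

Let $\Lambda$ be the density of the law of $\eta-\sigma u$ relative to that of $\eta$. For Gaussian noise, $\mathbb E\Lambda^2=e$. For Laplace noise, put $z_i=\sqrt2|u_i|$. Direct integration and Hoeffding's lemma give

$$\mathbb E\Lambda^2=\prod_i\frac{2e^{z_i}+e^{-2z_i}}3\le\prod_ie^{9z_i^2/8}=e^{9/4}<10.$$

Taking expectations and applying Cauchy–Schwarz yields

$$\sigma\le\big(\mathbb E\langle u,\epsilon_w(\eta)\rangle^2\big)^{1/2}+\sqrt{10}\,\big(\mathbb E\langle u,\epsilon_{w'}(\eta)\rangle^2\big)^{1/2},$$

which implies (4).

**Step 2: A family of profiles.** We may assume $T\ge4\ell^2$. Let $2^N$ be the largest power of two not exceeding $T/(2\ell^2)$. For each $b\in\{0,\dots,g-1\}$ and each odd $i\in\{1,\dots,\ell-1\}$, form $2^{N+1}$ tuples consisting of $i$ copies of $(b+1)/g$ and $\ell-i$ copies of $b/g$. This uses each grade at most $\ell^22^{N+1}\le T$ times. Group the remaining weights into tuples arbitrarily, ignoring papers.

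The tuples of type $(b,i)$ have mean $sh$, where $s=\ell b+i$. The set $F$ of these integers has $g\lfloor\ell/2\rfloor\ge g\ell/3$ elements, no two of them consecutive. Let $I_s$ be the interval of positions with value $sh$ in the sorted vector of means.

Two tuples of the same type can exchange weights so that their means become $(s-1)h$ and $(s+1)h$. For $y\in\{0,\dots,2^N-1\}^F$, perform this exchange on $y_s$ disjoint pairs for each $s$. The resulting sorted vector $w(y)\in\mathcal M(X)$ is obtained by lowering the first $y_s$ entries of each $I_s$ by $h$, and raising the last $y_s$ entries by $h$.

**Step 3: Summing over scales.** For $s\in F$ and $0\le a<N$, let $y'$ be obtained by flipping bit $a$ of $y_s$. Then $w(y')-w(y)$ has exactly $2^{a+1}$ nonzero entries. They equal $\pm h$ and lie in $I_s$. Let $u_{y,s,a}$ be the unit vector in this direction.

For fixed $y$, these vectors are orthogonal for different $s$, and

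$$|\langle u_{y,s,a},u_{y,s,a'}\rangle|\le2^{-|a-a'|/2}.$$

The absolute row sums of their Gram matrix are less than 6. Hence $\sum_{s,a}\langle u_{y,s,a},x\rangle^2\le6\|x\|^2$ for every $x$.

Inequality (4) applies whenever $2^{a+1}h^2\ge\sigma^2$. The number $N'$ of such $a$ satisfies

$$N'\ge\log_2\frac{T}{4\ell^2(1+\sigma^2g^2\ell^2)}.$$

Choose $y$ uniformly. A bit flip preserves its distribution and negates $u_{y,s,a}$. So (4) gives $\mathbb E\langle u_{y,s,a},\epsilon_{w(y)}\rangle^2\ge\sigma^2/22$ for each $s$ and each such $a$. Summing, some $y$ satisfies

$$\mathbb E\|\epsilon_{w(y)}\|^2\ge\frac{|F|N'\sigma^2}{132}\ge\frac{\sigma^2g\ell N'}{396}.$$

By Theorem 4.2, some $\theta\in\Theta$ is within $9\sqrt k$ of $w(y)$. Nonexpansiveness gives $\|\epsilon_{w(y)}\|\le\|\epsilon_\theta\|+18\sqrt k$. Therefore $\mathbb E\|\epsilon_\theta\|^2\ge\sigma^2g\ell N'/792-324k$. ∎

### A.6 Proof of Theorem 4.8

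D2 holds because the algorithm uses only $r$ and public data. D4 holds by construction.

**D1.** For $t\in\Gamma(r)$, the function $\theta\mapsto\|r-\theta\|^2-\|t-\theta\|^2$ is affine and is nonnegative at $e_0,\dots,e_n$. The convex hull of these points contains $\Theta$, so $\|t-\theta^*\|\le\|r-\theta^*\|$. The final projection onto $\mathcal B$ cannot increase the error.

**Error of Steps I and II.** Write $K=K(X)$. Lemma A.1 applies to $X'$ with $\Delta\le\sqrt n/(2G)\le\frac12$. By the minimax theorem,

$$v=\max_{\mu'\in\mathcal M(X')}\ \min_{S\subseteq H}\operatorname{cost}(\mu',S).$$

Given $\mu'$, take $\mu\in\mathcal M(X)$ within distance $\frac12$, and a set $S$ attaining $Q(\mu)$. Round $S$ to $S'\subseteq H$. Each level moves by at most $1/(2\sqrt n)$, so (W2) gives $\sqrt{D(\mu',S')}\le\sqrt{D(\mu,S)}+1$. Hence $v\le2K+2$.

Every $\theta\in\Theta$ is within $\frac12$ of $\mathcal M(X')$, so

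$$\mathbb E_{S\sim P}\operatorname{cost}(\theta,S)\le2v+\tfrac12\le4K+\tfrac92.$$

Since $P$ does not depend on $r$, Jensen's inequality and Proposition 4.3 give $\mathbb E\|\bar t-\theta\|^2\le128K+144$.

**Error of Step III.** Let $Z=\max_j|\langle\eta,e_j\rangle|$. Doob's inequality gives $\mathbb EZ^2\le4n\sigma^2$. Since $|\langle\eta,\theta\rangle|\le Z$,

$$\|r-e_j\|^2-\|\theta-e_j\|^2=\|\eta\|^2+2\langle\eta,\theta-e_j\rangle\ge\|\eta\|^2-4Z.$$

If $\|\eta\|^2\ge4Z$, then $\theta\in\Gamma(r)$, and Step III does not increase the error. Otherwise the squared error is at most $\|\eta\|^2$, by D1.

For both noise laws $\operatorname{Var}(\eta_i^2)\le5\sigma^4$, so Chebyshev's inequality gives $\Pr(\|\eta\|^2<n\sigma^2/2)\le20/n$. Splitting on this event,

$$\mathbb E\big[\|\eta\|^2\,\mathbf 1\{\|\eta\|^2<4Z\}\big]\le\frac{n\sigma^2}2\cdot\frac{20}n+\frac{16\,\mathbb EZ^2}{n\sigma^2/2}\le10\sigma^2+128.$$

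As $K\ge\sigma^2$, the total error is at most $138K+272$.

**D3.** We express both players' strategies in (1) as flows.

For profiles, use nodes $(a,s)$ with $0\le a\le\ell$ and $0\le s\le Ga$, and arcs $(a-1,s)\to(a,s+b)$ for $0\le b\le G$. Send $n$ units from $(0,0)$ to the last layer. Require the total flow on arcs with increment $b$ to equal the number of entries of $X'$ equal to $b/G$. By path decomposition, $\mathcal M(X')$ is exactly the set of measures that give $s/(G\ell)$ the mass arriving at $(\ell,s)$ under such a flow.

A nonempty set $S\subseteq H$ is an increasing path from $-\infty$ to $+\infty$ through at least one point of $H$. Give the arc $(s,s')$ the cost

$$\sigma^2\mathbf 1\{s'\in H\}+\sum_{x\in H\cap(s,s']}\mu(\{x\})\operatorname{dist}(x,\{s,s'\}\cap H)^2.$$

The path then costs $\operatorname{cost}(\mu,S)$, and a distribution over paths gives a unit flow.

Thus (1) is a bilinear game between two polytopes with polynomial-size descriptions. Dualizing the inner maximum gives a linear program of polynomial size. Decomposing its optimal unit flow gives a distribution $P$ supported on polynomially many sets. Each $t_S(r)$ is computed by dynamic programming in $O(n|S|)$ time.

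Step III consists of two convex programs with $O(n)$ linear or quadratic constraints, solvable to any precision in polynomial time. Finite precision need not violate D1. The point $r$ is always feasible, and for $t\in\Gamma(r)$ the point $(1-\lambda)t+\lambda r$ satisfies every squared constraint with slack at least $\lambda(1-\lambda)\|t-r\|^2$. ∎

### A.7 Proof of Proposition 4.9

(a) Let $U$ be the set of means of $\ell$ elements of $A$. Taking $S=U$ gives $K(X)\le\sigma^2|U|$. The fractional assignment with independent coordinates gives mass $\Omega(n)$ to every point of $U$. If $|S|<|U|$, some point of $U$ is at distance at least half the minimum gap of $U$ from $S$. Such an $S$ costs $\Omega(n)$, which exceeds $\sigma^2|U|$ for large $n$.

(b) For nondecreasing $\theta\in[0,1]^n$, isotonic regression has error at most $C(\sigma^{4/3}n^{1/3}+\sigma^2\log(en))$ [5]. By Section A.4, so does the baseline. By Theorem 4.5, it remains to show that $Q(\nu/\ell)=\Omega(n^{1/3})$.

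A set with more than $n^{1/3}$ levels costs at least $\sigma^2n^{1/3}$. If $|S|\le n^{1/3}$, consider the points of $[\frac14,\frac34]$ at distance at least $n^{-1/3}/8$ from $S$. They form at most $n^{1/3}+1$ intervals, of total length at least $\frac14$. The beta density is bounded below on $[\frac14,\frac34]$, and the empirical distribution function has uniform error $O_P(n^{-1/2})$. So with probability tending to one, simultaneously for all such $S$, the measure $\nu/\ell$ gives these intervals mass $\Omega(n)$. Hence $D(\nu/\ell,S)=\Omega(n^{1/3})$. ∎
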